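\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Se}{\mathcal{S}_{\mathrm e}}
\newcommand{\Sh}{\hat{\mathcal{S}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\csign}{csign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Exact Linear Zones and Sharp Complexity of the Min-Norm Solution Map of the Generalized Minimax Concave Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Yamada proved that the min-norm primal-dual solution of the scaled generalized minimax concave (sGMC) model with an $m\times n$ sensing matrix is piecewise linear, with at most $3^{2n}$ linear zones. They described the zones for matrices in general position and conjectured that the description holds for all matrices. We determine the zones for every sensing matrix, and for every steering matrix that satisfies the overall-convexity condition strictly. Two consequences follow. (a) The conjectured description holds if and only if the sensing matrix satisfies a simpliciality condition. It fails, for example, for every $\pm1$ matrix with more than $m$ columns that are distinct up to sign. (b) For $2\le m\le n$, the largest number of sGMC zones is $(n/m)^{2m-2}$, up to a factor $2^{O(m)}$. For fixed $m\ge2$, the primal solution map $x_\star(y,\lambda)$ has $\Theta(n^{\lfloor 3m/2\rfloor-1})$ linear pieces in the worst case, and $\Theta(n^{2\lfloor m/2\rfloor})$ in the worst case over matrices in general position.
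\end{abstract}

\tableofcontents

\section{Introduction}

A standard way to estimate a sparse vector from an observation $y\in\R^m$ and a sensing matrix $A\in\R^{m\times n}$ is to penalize the squared error by $\lambda\|x\|_1$ with $\lambda>0$. This is the LASSO \cite{tib96}. Its tendency to shrink large components led Selesnick \cite{sel17} to the generalized minimax concave (GMC) model
\begin{equation}\label{eq:GMC}
\underset{x\in\R^n}{\text{minimize}}\quad \frac12\|y-Ax\|_2^2+\lambda\|x\|_1-\min_{z\in\R^n}\Big(\lambda\|z\|_1+\frac12\|B(x-z)\|_2^2\Big).
\end{equation}
Here $B\in\R^{m'\times n}$ is a fixed steering matrix; the matrix in \cite{sel17} is our $B/\sqrt\lambda$. The cost is convex when $B^\top B\preceq A^\top A$. We assume the strict form of this condition:
\begin{equation}\tag{S}\label{eq:S}
B^\top B\preceq\rho A^\top A\quad\text{for some }\rho\in[0,1).
\end{equation}
The choice $B=\sqrt\rho A$ is the scaled GMC (sGMC) model, and $B=0$ is the LASSO.

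Zhang and Yamada \cite{zy} studied how the sGMC solution depends on the data. They add an auxiliary parameter $r$, put $b=(y,r)$, and consider the minimum $\ell_2$-norm saddle point $w_\star=(x_\star,z_\star)$ of a min-max form of \eqref{eq:GMC}. Their main theorem \cite[Thm.~3]{zy} has three parts:
\begin{enumerate}[label=(\alph*)]
\item $w_\star(b,\lambda)$ is piecewise linear with at most $3^{2n}$ zones, and has constant signs inside each zone;
\item each zone is identified by its sign vector $s$, and is a convex cone contained in an explicit \emph{candidate zone};
\item if $A$ is in general position, the zone equals the candidate zone, and $s$ also gives the equicorrelation signs and the whole solution set there.
\end{enumerate}
The theorem does not say which sign vectors occur, and its bound does not involve $m$. Without general position it only gives an outer estimate of each zone. Its authors conjecture, in the remark following the theorem, that (c) needs no hypothesis. We settle these three questions.

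\subsection{Our Contributions}

\begin{enumerate}[label=\arabic*)]
\item For all $A,B$ satisfying \eqref{eq:S}, we list the sign vectors of the zones and describe each zone by explicit linear inequalities (Thm.~\ref{thm:zones}). The list is the product of a list depending only on $A$ and a list depending only on $B$. If $B^\top B\preceq A^\top A$ but \eqref{eq:S} fails, no continuous solution map exists (Prop.~\ref{prop:boundary}).

\item We give a necessary and sufficient condition for (c), and thereby disprove the conjecture (Thm.~\ref{thm:conj}).

\item We replace $3^{2n}$ by bounds of the correct order (Thm.~\ref{thm:count}). For fixed $m\ge2$ and $\rho\in(0,1)$, the worst-case numbers of linear pieces of the sGMC maps are as follows.
\end{enumerate}
\begin{center}
\begin{tabular}{lcc}
\hline
Map & All matrices & General position\\
\hline
$w_\star(b,\lambda)$, and its restriction to $r=0$ & $\Theta(n^{2m-2})$ & $\Theta(n^{2\lfloor m/2\rfloor})$\\
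$x_\star(y,\lambda)$ & $\Theta(n^{\lfloor 3m/2\rfloor-1})$ & $\Theta(n^{2\lfloor m/2\rfloor})$\\
\hline
\end{tabular}
\end{center}

\subsection{Related Works}

Piecewise linearity of the LASSO path is classical \cite{efron04,tib13}. Mairal and Yu \cite{my12} showed that the path can have $(3^n+1)/2$ pieces. Bringmann et al.\ \cite{bckm} showed that the usual homotopy step can violate the sign constraints when ties occur, and gave an algorithm that always computes a solution path. It selects min-norm directions, whereas we study min-norm solutions.

The LASSO residual is the projection of $y$ onto a polyhedron \cite{tt12}. Assuming uniqueness of the solution, Sepehri and Harris \cite{sh15} matched the LASSO sign patterns with the faces of this polyhedron, and bounded their number by $O(n^{\lfloor m/2\rfloor})$ using the upper bound theorem. Our upper bound in general position uses their argument. Ewald and Schneider \cite{es} and Schneider and Tardivel \cite{st} characterized uniqueness for all $y$. Meng, Wu and Yang \cite{mwy} divided the $(y,\lambda)$-space of the LASSO into cones indexed by the same faces. They proved that the solution set is Lipschitz, and that the solution is linear on each cone whose active columns are independent. Thm.~\ref{thm:zones} shows how the min-norm solution subdivides the other cones. Min-norm selections for general parametric quadratic programs are studied in \cite{stj}.

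We borrow three further ideas. The coordinates in Lemma~\ref{lem:coord} are those of Robinson's normal maps \cite{rob92}. Lemma~\ref{lem:saw} composes sawtooth functions, as in lower bounds for the number of linear regions of deep networks \cite{mpcb,tel16}. Lemma~\ref{lem:ray} turns a large planar projection of a polytope into a long solution path, an idea that G\"artner, Jaggi and Maria \cite{gjm} used for support vector machines. The polytopes are those of Amenta and Ziegler \cite{az}.

\subsection{Paper Organization}

Sec.~\ref{sec:not} fixes notation, and Sec.~\ref{sec:static} describes the solutions for fixed parameters. Sec.~\ref{sec:main} states the three theorems, which are proved in Secs.~\ref{sec:p1}--\ref{sec:p3}. Sec.~\ref{sec:concl} concludes. The cited results that we use are in Appx.~\ref{app:facts}, and Prop.~\ref{prop:boundary} is proved in Appx.~\ref{app:boundary}.

\section{Notations}\label{sec:not}

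\subsection{Sets and Maps}

We write $\inte$ and $\ri$ for interior and relative interior, $P_V$ for the projection onto a closed convex set $V$, and $\theta_+=\max\{\theta,0\}$. Faces of a polyhedron are nonempty and include the polyhedron itself.

A continuous map on $\R^d\times(0,\infty)$ is \emph{piecewise linear} if at each point it agrees with one of finitely many linear maps. A \emph{piece} is a linear map that agrees with it on a nonempty open set. The \emph{zone} of a piece is the closure, in $\R^d\times(0,\infty)$, of the largest such open set.

\subsection{Vectors and Matrices}

The columns of $A$ are $a_i$, and $A_E$ is the submatrix with columns in $E$. We put $\Col(A_\emptyset)=\{0\}$. The pseudoinverse is $A^\dagger$, and the coordinate vectors are $e_i$. For sign vectors, $s\preceq t$ means that $s_i\in\{0,t_i\}$ for all $i$.

The matrix $A$ is in \emph{general position} if any $m+1$ or fewer vectors $\pm a_i$ with distinct indices are affinely independent \cite{tib13}.\footnote{The condition is printed in \cite[Def.~1]{zy} with $m$ in place of $m+1$. The uniqueness result used there requires $m+1$, as the $2\times3$ matrix in Remark~\ref{rem:ex} shows.} Such matrices are dense.

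For any matrix $A$, define
\[
K(A)=\{p:\|A^\top p\|_\infty\le1\}.
\]
Column $i$ is \emph{active} at $p\in K(A)$ if $|a_i^\top p|=1$. The sign vector $t(p)$ has entry $a_i^\top p$ at each active column and $0$ elsewhere. It takes a constant value $t_F$ on the relative interior of a face $F$. The \emph{signed columns of $F$} are the vectors $[t_F]_ia_i$ with $i\in\supp(t_F)$, and $V_F$ is their span. The affine hull of $F$ is $p+V_F^\perp$ for any $p\in F$. We write $f(A)$ for the number of faces of $K(A)$.

\section{Static Solution-Set Geometry}\label{sec:static}

\subsection{The Min-Max Formulation and the Optimality Condition}

Following \cite{zy}, let $r\in\R^{m'}$, $b=(y,r)$ and
\[
G(x,z)=\frac12\|y-Ax\|_2^2+\lambda\|x\|_1-\lambda\|z\|_1-\frac12\|B(x-z)\|_2^2+r^\top Bz .
\]
The \emph{extended solution set} $\Se(b,\lambda)$ consists of the saddle points $w=(x,z)$ of this convex-concave function. They are characterized by
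\begin{equation}\label{eq:saddle}
A^\top(y-Ax)+B^\top B(x-z)\in\lambda\,\partial\|x\|_1,\qquad B^\top\big(r+B(x-z)\big)\in\lambda\,\partial\|z\|_1 .
\end{equation}

By \eqref{eq:S}, $B=WA$ for a matrix $W$ of spectral norm less than $1$, for instance $W=BA^\dagger$. For the sGMC model we take $W=\sqrt\rho I$. Put
\[
C=\begin{bmatrix}A&0\\0&B\end{bmatrix},\qquad D=\begin{bmatrix}I-W^\top W&W^\top\\-W&I\end{bmatrix}.
\]
Then $u^\top Du>0$ for all $u\ne0$, and \eqref{eq:saddle} becomes
\begin{equation}\tag{OPT}\label{eq:OPT}
C^\top(b-DCw)\in\lambda\,\partial\|w\|_1 .
\end{equation}

\subsection{The Solution Set and Its Min-Norm Element}

\begin{lemma}\label{lem:static}
Assume \eqref{eq:S}, and fix $b$ and $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item $\Se$ is nonempty. All $w\in\Se$ give the same $u=Cw$ and $\xi=b-Du$. With $t=t(\xi/\lambda)$, taken in $K(C)$,
\[
\Se=\{w: Cw=u,\ \sign(w)\preceq t\}.
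\]
\item A vector $w\in\Se$ is the min-norm element of $\Se$ if and only if there is $\mu$ with
\begin{equation}\label{eq:cert}
w_i=t_i\,(t_ic_i^\top\mu)_+\qquad(i=1,\dots,2n).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Condition \eqref{eq:OPT} says that $\xi=b-DCw$ lies in $\lambda K(C)$ and that $\sign(w)\preceq t(\xi/\lambda)$. The normal cone of $\lambda K(C)$ at $\xi$ is $\{Cw:\sign(w)\preceq t(\xi/\lambda)\}$. So $\xi$ comes from a solution exactly when $D^{-1}(b-\xi)$ lies in this cone. For any $\tau>0$, this is equivalent to
\[
\xi=P_{\lambda K(C)}\big(\xi+\tau D^{-1}(b-\xi)\big).
\]
The symmetric part of $D^{-1}$ is positive definite, so the right side is a contraction for small $\tau$. Its unique fixed point gives (a).

Now minimize $\frac12\|w\|_2^2$ over $\Se$. The constraints are polyhedral. Hence a feasible $w$ is optimal if and only if, for some $\mu$, it minimizes $\frac12\|w\|_2^2-\mu^\top Cw$ subject to $\sign(w)\preceq t$. This is \eqref{eq:cert}.
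\end{IEEEproof}

The vector $t$ is the vector of \emph{equicorrelation signs}, written $\csign(b,\lambda)$. We denote the min-norm element by $w_\star=(x_\star,z_\star)$. By Fact~\ref{fact:saddle}, when $r=0$ the vector $x_\star=x_\star(y,\lambda)$ is the min-norm solution of \eqref{eq:GMC}.

\section{Min-Norm Solution Map Analysis}\label{sec:main}

\subsection{Preparation: Candidate Zones and Spanning Cuts}

We first recall three objects from \cite{zy}. For $s\in\{0,\pm1\}^{2n}$ with support $E$, consider the systems
\begin{align}
&c_i^\top(b-DCw)=\lambda s_i\ \ (i\in E), && w_i=0\ \ (i\notin E),\tag{EQ}\label{eq:EQ}\\
&s_iw_i\ge0\ \ (i\in E), && |c_i^\top(b-DCw)|\le\lambda\ \ (i\notin E).\tag{NQ}\label{eq:NQ}
\end{align}
The \emph{candidate solution set} $\Sh(s;b,\lambda)$ consists of their common solutions. It is contained in $\Se$ by \eqref{eq:OPT}. The \emph{candidate solution map} $\hat w_s(b,\lambda)$ vanishes off $E$ and satisfies
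\[
[\hat w_s]_E=(C_E^\top DC_E)^\dagger(C_E^\top b-\lambda s_E).
\]
It is the min-norm solution of \eqref{eq:EQ} whenever a solution exists. The \emph{candidate zone} $\hat I(s)$ is the set of $(b,\lambda)$ with $\lambda>0$ and $\hat w_s\in\Sh(s;b,\lambda)$.

The next definition selects the sign vectors that belong to zones.

\begin{definition}\label{def:cut}
A sign vector $s$ with support $E$ is a \emph{spanning cut} of a matrix $A$ if $K(A)$ has a face $F$ with $s\preceq t_F$ such that
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $\Col(A_E)=V_F$;
\item for some $\mu$, the number $[t_F]_ia_i^\top\mu$ is positive for $i\in E$ and negative for $i\in\supp(t_F)\setminus E$.
\end{enumerate}
We call $\mu$ a \emph{separator} of $s$. The set of spanning cuts is $\Z(A)$, and $N(A)=|\Z(A)|$.
\end{definition}

By (C1), $F=\{p\in K(A):A_E^\top p=s_E\}$. So $s$ determines its face, and we write $\bar s=t_F$ and $\bar E=\supp(\bar s)$. Projecting a separator onto $V_F$ gives a separator. Each $t_F$ is itself a spanning cut, with any point of $F$ as separator. Since $K(C)=K(A)\times K(B)$ and $C$ is block diagonal,
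\begin{equation}\label{eq:prod}
\Z(C)=\Z(A)\times\Z(B).
\end{equation}
For $s\in\Z(C)$ we define two more linear functions of $(b,\lambda)$:
\[
\xi_s=b-DC\hat w_s,\qquad \mu_s=(C_E^\top)^\dagger[\hat w_s]_E,
\]
with $\mu_s=0$ if $E$ is empty.

\subsection{Exact Description of the Linear Zones}

\begin{theorem}\label{thm:zones}
Let $A$ be arbitrary and let $B$ satisfy \eqref{eq:S}.
\begin{enumerate}[label=(\alph*)]
\item The map $w_\star(b,\lambda)$ is Lipschitz and piecewise linear. Its pieces are the maps $\hat w_s$ with $s\in\Z(A)\times\Z(B)$, and these are pairwise distinct. Thus there are exactly $N(A)N(B)$ zones.
\item The zone $I(s)$ of $\hat w_s$ is the set of $(b,\lambda)$ with $\lambda>0$ and
\begin{align}
s_i[\hat w_s]_i&\ge0 &&(i\in E),\tag{Z-a}\label{eq:Za}\\
|c_i^\top\xi_s|&\le\lambda &&(i\notin\bar E),\tag{Z-b}\label{eq:Zb}\\
\bar s_i\,c_i^\top\mu_s&\le0 &&(i\in\bar E\setminus E).\tag{Z-c}\label{eq:Zc}
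\end{align}
Its interior is given by the strict inequalities.
\item On $I(s)$ we have $w_\star=\hat w_s$ and $\Se=\Sh(\bar s;b,\lambda)$. On $\inte I(s)$ we have $\sign(w_\star)=s$ and $\csign=\bar s$.
\end{enumerate}
\end{theorem}

For $B=\sqrt\rho A$, continuity, piecewise linearity and the formula $w_\star=\hat w_s$ are due to \cite{zy}. The list of zones, the inequalities \eqref{eq:Zc} and the statements involving $\bar s$ are new. The candidate zone is defined by \eqref{eq:Za} and \eqref{eq:Zb} alone, which say that $\hat w_s$ is a solution. The inequalities \eqref{eq:Zc} make it the solution of least norm.

The strictness in \eqref{eq:S} cannot be dropped.

\begin{proposition}\label{prop:boundary}
Suppose that $B^\top B\preceq A^\top A$ and that \eqref{eq:S} fails. Then for every $\lambda>0$, no selection of a minimizer of \eqref{eq:GMC} is continuous in $y$.
\end{proposition}

\subsection{When Candidate Zones Are Exact}

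Call a matrix $A$ \emph{simplicial} if, for every face of $K(A)$, the distinct signed columns of that face are linearly independent. Repeated columns are allowed. General position implies this property, because the signed columns of a face lie on a hyperplane that misses the origin.

\begin{theorem}\label{thm:conj}
Under \eqref{eq:S}, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $I(s)=\hat I(s)$ for every $s\in\Z(C)$;
\item $\Se=\Sh(s;b,\lambda)$ on $I(s)$ for every $s\in\Z(C)$;
\item $\csign=s$ on $\inte I(s)$ for every $s\in\Z(C)$;
\item the number of zones is $f(A)f(B)$;
\item $A$ and $B$ are simplicial.
\end{enumerate}
In particular, for each $\rho\in[0,1)$, the conclusions of \cite[Thm.~3(c)]{zy} hold if and only if $A$ is simplicial.
\end{theorem}

\begin{remark}[Counterexamples to the conjecture]\label{rem:ex}
\begin{enumerate}[label=\arabic*)]
\item Let $B=0$, omit the dual variables, and take
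\[
A=\begin{bmatrix}1&1&1\\-1&0&1\end{bmatrix}.
\]
All three columns are active at the vertex $e_1$, and $s=(0,1,1)$ is a spanning cut. With $u=y-\lambda e_1$ we find $\hat w_s=(0,u_1-u_2,u_2)$ and
\[
\hat I(s)=\{0\le u_2\le u_1\},\qquad I(s)=\{\tfrac23u_1\le u_2\le u_1\}.
\]
At $y=(4,1)$ and $\lambda=1$, the candidate $(0,2,1)$ is a solution, but the min-norm solution is $(\frac12,1,\frac32)$.
\item If all entries of $A$ are $\pm1$, every column is active at $e_1$. So $A$ is not simplicial as soon as it has more than $m$ columns that are distinct up to sign.
\end{enumerate}
\end{remark}

\subsection{Sharp Bounds on the Number of Linear Pieces}

Fix $\rho\in(0,1)$ and let $B=\sqrt\rho A$. Let $Z_{\mathrm e}(A)$ be the number of pieces of $w_\star(b,\lambda)$, so that $Z_{\mathrm e}(A)=N(A)^2$. The model \eqref{eq:GMC} only sees the subspace $r=0$, which may miss many zones. We therefore also count the pieces of the restriction of $w_\star$ to $r=0$, and the pieces of $x_\star(y,\lambda)$. Call these numbers $Z_0(A)$ and $Z_{\mathrm p}(A)$.

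\begin{theorem}\label{thm:count}
The following hold, with maxima taken over $A\in\R^{m\times n}$.
\begin{enumerate}[label=(\alph*)]
\item If $2\le m\le n$, then
\[
\frac12\Big\lfloor\frac{n-1}{m-1}\Big\rfloor^{2m-2}\le\max Z_0\le\max Z_{\mathrm e}\le25\Big(\frac{4en}{m-1}\Big)^{2m-2}.
\]
\item For fixed $m\ge2$ and $n\to\infty$, we have $\max Z_{\mathrm p}=\Theta(n^{\lfloor3m/2\rfloor-1})$.
\item For fixed $m\ge2$ and $n\to\infty$, the maxima of $Z_{\mathrm e}$, $Z_0$ and $Z_{\mathrm p}$ over matrices in general position are all $\Theta(n^{2\lfloor m/2\rfloor})$.
\item If $2\le n\le m$, then $3^{2n-4}\le\max Z_0\le\max Z_{\mathrm e}=3^{2n}$.
\end{enumerate}
The implied constants depend only on $m$. The upper bounds in (a) and (b) hold for every $B$ satisfying \eqref{eq:S}.
\end{theorem}

\begin{remark}[Discussion of Theorem~\ref{thm:count}]
\begin{enumerate}[label=\arabic*)]
\item The two ends of (a) differ by a factor $2^{O(m)}$, uniformly in $n$. By (d), the bound $3^{2n}$ has the right order when $m\ge n$, even at $r=0$.
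\item For the LASSO, Lemmas~\ref{lem:upper} and \ref{lem:saw} show that the min-norm map has $\Theta(n^{m-1})$ zones in the worst case. Thus the bound $O(n^{\lfloor m/2\rfloor})$ of \cite{sh15} does not extend to min-norm solutions when $m\ge3$.
\end{enumerate}
\end{remark}

\section{Proof of Theorem \ref{thm:zones}}\label{sec:p1}

For $s\in\Z(C)$, let $J(s)$ be the set defined by $\lambda>0$ and \eqref{eq:Za}--\eqref{eq:Zc}. Let $J^\circ(s)$ be defined by the strict inequalities. We introduce coordinates adapted to $s$, verify the formulas on $J(s)$, and then show that these sets cover the parameter space. In the first two steps, $F$ is the face of $s$, $V=V_F$ and $p\in\ri F$.

\subsection{Step 1: Introduce Coordinates Adapted to a Spanning Cut}

\begin{lemma}\label{lem:coord}
For each $(b,\lambda)$ there is exactly one pair $(\xi,u)\in(\lambda p+V^\perp)\times V$ with $b=\xi+Du$, and exactly one $\mu\in V$ with $u=C_EC_E^\top\mu$. Moreover, $\hat w_s$ solves \eqref{eq:EQ}, and
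\[
[\hat w_s]_E=C_E^\dagger u=C_E^\top\mu,\qquad\xi_s=\xi,\qquad\mu_s=\mu .
\]
\end{lemma}

\begin{IEEEproof}
Since $u^\top Du>0$ for $u\neq0$, the subspaces $V^\perp$ and $DV$ are complementary. By (C1), $C_EC_E^\top$ is a bijection of $V$. This gives existence and uniqueness.

We have $C_E^\top p=s_E$ and $\Null(C_E^\top)=V^\perp$. So a vector $w$ supported in $E$ solves \eqref{eq:EQ} if and only if $b-DCw\in\lambda p+V^\perp$, that is, $Cw=u$. The min-norm such vector has $w_E=C_E^\dagger u=C_E^\top\mu$. The other two formulas follow.
\end{IEEEproof}

We call $(\xi,\mu,\lambda)$ the \emph{coordinates} of $(b,\lambda)$. If $\mu\in V$ is a separator, the point with coordinates $(p,\mu,1)$ lies in $J^\circ(s)$. Hence $J^\circ(s)$ is nonempty, equals $\inte J(s)$, and is dense in $J(s)$.

\subsection{Step 2: Identify the Solutions on Each Cone}

Let $(b,\lambda)\in J(s)$. By Lemma~\ref{lem:coord} and \eqref{eq:Zb}, $\xi_s/\lambda\in F$. Put $t=t(\xi_s/\lambda)$. By \eqref{eq:Za},
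\[
\sign(\hat w_s)\preceq s\preceq\bar s\preceq t .
\]
Thus $\hat w_s$ satisfies \eqref{eq:OPT}, and $\csign=t$. On $J^\circ(s)$ we have $\sign(\hat w_s)=s$ and $t=\bar s$.

To show that $\hat w_s$ has least norm, take $R>0$ and
\[
\mu'=\mu_s-R(\xi_s/\lambda-p).
\]
For $i\in\bar E$ we have $c_i^\top\mu'=c_i^\top\mu_s$, so \eqref{eq:cert} holds at $i$ by \eqref{eq:Za} and \eqref{eq:Zc}. For $i\in\supp(t)\setminus\bar E$ we have $t_ic_i^\top(\xi_s/\lambda-p)=1-t_ic_i^\top p>0$, so \eqref{eq:cert} holds at $i$ when $R$ is large. At the other indices both sides of \eqref{eq:cert} vanish. Hence $w_\star=\hat w_s$.

Now let $w\in\Se$. By Lemma~\ref{lem:static}, $Cw=C\hat w_s\in V$ and $b-DCw=\xi_s$. Since $\xi_s-\lambda p\in V^\perp$,
\[
\lambda\|w\|_1=\xi_s^\top Cw=\lambda\,p^\top Cw .
\]
This forces $\sign(w)\preceq t(p)=\bar s$, so $w\in\Sh(\bar s;b,\lambda)$. The reverse inclusion always holds. Thus (c) holds with $J(s)$ in place of $I(s)$.

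\subsection{Step 3: Show That the Cones Are Exactly the Zones}

Take any $(b,\lambda)$ with $\lambda>0$. Let $\xi,u,t$ be as in Lemma~\ref{lem:static}, and let $\mu$ satisfy \eqref{eq:cert} for $w_\star$. Let $F$ be the face with $\xi/\lambda\in\ri F$. We may assume $\mu\in V_F$. Put $s=\sign(w_\star)$ and $E=\supp(s)$. By \eqref{eq:cert}, $u=C_EC_E^\top\mu$.

Suppose that $\Col(C_E)\ne V_F$, or that $c_i^\top\mu=0$ for some $i\in\supp(t)$. Then $u$ lies in a proper subspace $V'$ of $V_F$, namely $\Col(C_E)$ or $C_EC_E^\top(V_F\cap c_i^\perp)$. Hence $(b,\lambda)$ lies in the proper subspace
\[
\{(b,\lambda): b\in\lambda p+V_F^\perp+DV'\},
\]
which does not depend on the choice of $p\in F$. There are finitely many choices of $F$, $E$ and $i$. Outside the resulting subspaces, $s$ is a spanning cut with separator $\mu$, and $(b,\lambda)\in J^\circ(s)$ by Lemma~\ref{lem:coord}.

So the union of the sets $J^\circ(s)$ is dense, and the finitely many relatively closed sets $J(s)$ cover the parameter space. They are convex and $w_\star$ is linear on each. Subdividing line segments shows that $w_\star$ is Lipschitz.

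The linear map $\hat w_s$ determines $s$. Indeed, $E$ is the set of its components that are not identically zero, and \eqref{eq:EQ} then gives $s_E$. An open set on which $w_\star=\hat w_s$ therefore misses $J^\circ(s')$, and hence $J(s')$, for all $s'\ne s$. It lies in $J(s)$, so $I(s)=J(s)$. Every piece agrees with some $\hat w_s$ on an open set and so equals it. With \eqref{eq:prod}, this completes the proof.

\section{Proof of Theorem \ref{thm:conj}}\label{sec:p2}

By Thm.~\ref{thm:zones}, both (iii) and (iv) are equivalent to
\begin{equation}\label{eq:full}
s=\bar s\quad\text{for every }s\in\Z(C).
\end{equation}
We show that the other three statements are as well.

\subsection{Step 1: Compare a Zone with Its Candidate}

If $s=\bar s$, then \eqref{eq:Zc} is void, and \eqref{eq:Za}--\eqref{eq:Zb} are \eqref{eq:NQ} for $\hat w_s$. So \eqref{eq:full} implies (i). It implies (ii) by Thm.~\ref{thm:zones}(c).

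Conversely, suppose that $i\in\bar E\setminus E$ for some $s\in\Z(C)$, with face $F$ and $p\in\ri F$. At the point with coordinates $(p,P_{V_F}p,1)$ we have $\bar s_jc_j^\top\mu_s=1$ for all $j\in\bar E$. This point satisfies \eqref{eq:Za} and \eqref{eq:Zb} but not \eqref{eq:Zc}, so (i) fails.

By (C1), there is also a vector $d\in\Null(C)$ supported in $E\cup\{i\}$ with $d_i=\bar s_i$. At a point of $\inte I(s)$, the vector $w_\star+\epsilon d$ lies in $\Se$ for small $\epsilon>0$, by Lemma~\ref{lem:static}. It is not supported in $E$, so (ii) fails.

\subsection{Step 2: Characterize Matrices without Proper Spanning Cuts}

By \eqref{eq:prod}, it remains to show that a matrix is simplicial if and only if all its spanning cuts satisfy $s=\bar s$. Let $X$ be the set of distinct signed columns of a face $F$. A separator treats equal signed columns alike. If $X$ is linearly independent, no proper subset of $X$ spans $V_F$, so $t_F$ is the only spanning cut with face $F$.

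Suppose that $X$ is dependent. Then some vertex $a$ of its convex hull lies in the span of $X\setminus\{a\}$. This is clear if all points of $X$ are vertices. Otherwise, write a non-vertex as a convex combination of vertices and solve for one of them.

Choose an affine function that is negative at $a$ and positive on $X\setminus\{a\}$. The set $X$ lies on a hyperplane missing the origin, so this function agrees on $X$ with a linear one. That linear function is the separator of a spanning cut which omits the copies of $a$. This completes the proof.

\section{Proof of Theorem \ref{thm:count}}\label{sec:p3}

Step 1 proves the upper bounds. Step 2 gives a criterion for a zone to meet $r=0$. Steps 3, 4 and 5 apply it to prove the lower bounds in (a), in (b) and (c), and in (d), respectively. Appending zero columns changes none of the counts, so it suffices to construct matrices with at most $n$ columns.

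\subsection{Step 1: Count the Spanning Cuts}

\begin{lemma}\label{lem:upper}
If $A$ has $n$ columns and rank at most $m$, where $2\le m\le n$, then $N(A)\le5\big(4en/(m-1)\big)^{m-1}$.
\end{lemma}

\begin{IEEEproof}
The set $\Z(A)$ depends only on the row space of $A$, so we may assume that $A$ has $m$ rows. Let $s\neq0$ be a spanning cut with face $F$, and put $j=\dim V_F$ and $i_0=\min\bar E$. For $i\in\bar E$, let $\sigma_i$ be the sign of $a_i^\top\mu$ for a separator $\mu$. Fix one $\epsilon>0$ so small that the system
\[
\sigma_{i_0}a_{i_0}^\top\mu=1,\qquad \sigma_ia_i^\top\mu\ge\epsilon\quad(i\in\bar E\setminus\{i_0\})
\]
is feasible for every such $s$. Let $\mu^*$ be its min-norm solution.

By the KKT conditions, $\mu^*$ is a multiple of $a_{i_0}$ plus a nonnegative combination of vectors $\sigma_ia_i$, $i\in Q$, whose constraints are tight. By Carath\'eodory's theorem for cones, applied modulo $a_{i_0}$, we may take the columns in $Q\cup\{i_0\}$ independent. Enlarge $Q$ within $\bar E$ until these columns form a basis of $V_F$. The same multipliers show that $\mu^*$ is the min-norm solution of the subsystem indexed by $Q\cup\{i_0\}$. Hence $F$, $Q$ and the signs $\sigma_i$ on $Q\cup\{i_0\}$ determine $\mu^*$, and so determine $s$.

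If $j<m$, record $Q\cup\{i_0\}$ and the values of $\sigma$ and $\bar s$ on it. These data determine $F$, and there are at most $4^j\binom nj$ possibilities.

If $j=m$, then $F$ is a vertex on the line $\{p:A_Q^\top p=\bar s_Q\}$. A line contains at most two vertices. Recording $Q$, $\bar s_Q$, the choice of vertex and the $m$ signs $\sigma_i$ gives at most $4^m\binom n{m-1}$ possibilities. Therefore
\[
N(A)\le\sum_{j=0}^{m-1}4^j\binom nj+4^m\binom n{m-1}\le5\cdot4^{m-1}\Big(\frac{en}{m-1}\Big)^{m-1}.
\]
\end{IEEEproof}

Under \eqref{eq:S}, $B$ has rank at most $m$. So Thm.~\ref{thm:zones} and Lemma~\ref{lem:upper} give the last inequality of (a). An open set is not covered by finitely many proper subspaces. Hence every piece of a restriction, or of a block of components, of a piecewise linear map comes from a piece of that map. This gives $Z_{\mathrm p}\le Z_0\le Z_{\mathrm e}$.

Write $s=(s^1,s^2)$. In Lemma~\ref{lem:coord}, the linear map $(b,\lambda)\mapsto u=(u^1,u^2)$ depends only on the face of $s$. The $x$-part of $\hat w_s$ equals $A_{E^1}^\dagger u^1$ on $E^1=\supp(s^1)$. So it depends only on $s^1$ and on the face of $s^2$. By Fact~\ref{fact:ubt},
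\[
Z_{\mathrm p}\le N(A)f(B)=O(n^{m-1+\lfloor m/2\rfloor}).
\]
In general position, Thm.~\ref{thm:conj} gives $Z_{\mathrm e}=f(A)^2=O(n^{2\lfloor m/2\rfloor})$. The bound $Z_{\mathrm e}\le3^{2n}$ is immediate.

\subsection{Step 2: Find Zones That Meet the Subspace $r=0$}

From now on $B=\sqrt\rho A$ with $0<\rho<1$, so $\Z(B)=\Z(A)$. For $s\in\Z(A)$, define the cone
\[
\Sigma(s)=\{A_EA_E^\top\mu:\mu\text{ is a separator of }s\}.
\]
Its elements are positive combinations of the vectors $s_ia_i$, $i\in E$. If the face of $s$ is a vertex, then $A_EA_E^\top$ is invertible and $\Sigma(s)$ is open.

A vertex $q$ of $K(A)$ is \emph{simple} if exactly $m$ columns are active at it. In that case we write $\Sigma(q)$ for $\Sigma(t(q))$. It is the interior of the cone generated by the signed columns of $q$.

Call $(s^1,s^2)\in\Z(A)^2$ \emph{linked} if, for some $q$ in the relative interior of the face of $s^2$,
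\[
\Sigma(s^1)\cap\big(q+\Sigma(s^2)\big)\ne\emptyset .
\]

\begin{lemma}\label{lem:link}
\begin{enumerate}[label=(\alph*)]
\item $Z_0(A)$ is at least the number of linked pairs.
\item $Z_{\mathrm p}(A)$ is at least the number of linked pairs $(s^1,t(q))$ such that $s^1$ has nonnegative entries, the face of $s^1$ is a vertex, and $q$ is a simple vertex.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $s=(s^1,s^2)$ be linked. Write $v^1=q+v^2$, where $v^j\in\Sigma(s^j)$ comes from a separator $\mu^j\in\Col(A_{E^j})$. Take $p$ in the relative interior of the face of $s^1$. The point with coordinates
\[
\xi=(\rho p,\sqrt\rho\,q),\qquad\mu=(\mu^1,\mu^2/\sqrt\rho),\qquad\lambda=\rho
\]
lies in $\inte I(s)$. It has $u=(v^1,\sqrt\rho\,v^2)$, so the second block of $b=\xi+Du$ is
\[
r=\sqrt\rho\,(q-v^1+v^2)=0 .
\]
Thus the restriction of $\hat w_s$ to $r=0$ is a piece of the restricted map. Its nonzero components are those in $E$, and it determines $s_E$ through \eqref{eq:EQ}. This proves (a).

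In case (b), $\xi=(\lambda p,\lambda q/\sqrt\rho)$ throughout $I(s)$. When $r=0$, the equation $b=\xi+DCw_\star$ reads
\[
y=\lambda p+Ax_\star-\rho A(x_\star-z_\star),\qquad\lambda q=\rho A(x_\star-z_\star).
\]
Hence $Ax_\star=y-\lambda(p-q)$. The corresponding piece of $x_\star$ determines the support of $s^1$, hence $s^1$ and $p$, and then $q$ by this formula. Different pairs therefore give different pieces.
\end{IEEEproof}

\subsection{Step 3: Construct Many Cones along One Line}

\begin{lemma}\label{lem:saw}
Let $m\ge2$ and $k\ge1$. There is a matrix $A$ with $m$ rows and $1+(m-1)k$ columns, and a coordinate vector $q$, such that all entries of $A^\top q$ equal $1$ and the following holds. There are $k^{m-1}$ spanning cuts with face $\{q\}$ whose cones $\Sigma(s)$ all meet one line parallel to $q$.
\end{lemma}

\begin{IEEEproof}
Put $d=m-1$. In this proof the coordinates are numbered $0,\dots,d$, and $e_{d+1}=0$. Let $H=k(k+1)/2$, $\gamma_1=H$, and $\gamma_i=2(-1)^{i-1}H$ for $2\le i\le k$. Define
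\[
\phi(\theta)=\sum_{i=1}^k(\theta-i+1)_+,\qquad\psi(\theta)=\sum_{i=1}^k\gamma_i(\theta-i+1)_+ .
\]
The function $\phi$ maps $(0,k)$ onto $(0,H)$. The sawtooth $\psi$ maps each of $(0,1),\dots,(k-1,k)$ onto $(0,H)$. So for every $\ell\in\{1,\dots,k\}^d$ we can choose $\theta_d^\ell,\dots,\theta_1^\ell$, in this order, with
\begin{equation}\label{eq:chain}
\theta_j^\ell\in(\ell_j-1,\ell_j)\quad(1\le j\le d),\qquad\phi(\theta^\ell_j)=\psi(\theta^\ell_{j-1})\quad(2\le j\le d).
\end{equation}

For small $\epsilon>0$, let $\tilde A$ have the columns $\tilde a_0=e_0$ and
\[
\tilde a_{ji}=\kappa_{ji}\big(e_j-\epsilon^j(i-1)e_0-\epsilon\gamma_ie_{j+1}\big)\qquad(1\le j\le d,\ 1\le i\le k).
\]
The factor $\kappa_{ji}=1+O(\epsilon)$ is chosen so that the coordinates of the column sum to $1$. Fix $\ell$, and let $E$ consist of $0$ and the pairs $(j,i)$ with $i\le\ell_j$. For $\theta\in\R^d$ put
\[
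\mu=e_0+\sum_{j=1}^d\epsilon^j\theta_je_j,\qquad u=\tilde A_E\tilde A_E^\top\mu .
\]
Then $\tilde a_0^\top\mu=1$ and $u_0=1+O(\epsilon)$. Moreover,
\begin{align}
\epsilon^{-j}\,\tilde a_{ji}^\top\mu&=\theta_j-i+1+O(\epsilon),\label{eq:sg}\\
\epsilon^{-j}u_j&=\sum_{i\le\ell_j}(\theta_j-i+1)-\sum_{i\le\ell_{j-1}}\gamma_i(\theta_{j-1}-i+1)+O(\epsilon)\qquad(2\le j\le d).\label{eq:uj}
\end{align}
Each error term is an affine function of $\theta$ with coefficients $O(\epsilon)$.

Fix $\theta_1=\theta_1^\ell$, and set the right sides of \eqref{eq:uj} to zero. This is a square linear system in $\theta_2,\dots,\theta_d$. At $\epsilon=0$ it is triangular with diagonal entries $\ell_j\ge1$, and $\theta^\ell$ solves it by \eqref{eq:chain}. For small $\epsilon$ it therefore has a solution close to $\theta^\ell$.

For this solution, $u_0>0$ and $u/u_0\in e_0+\R e_1$. By \eqref{eq:sg}, $\mu$ has positive inner product with the columns in $E$ and negative inner product with the others. The columns in $E$ span $\R^m$, because $\tilde a_0,\tilde a_{11},\dots,\tilde a_{d1}$ tend to a basis. One small $\epsilon$ works for all $\ell$.

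Let $T$ be the invertible linear map that replaces coordinate $1$ by the sum of all coordinates. Put $A=T\tilde A$ and $q=e_1$. All entries of $A^\top q$ equal $1$, so $q$ is a vertex of $K(A)$. The indicator vector of $E$ is a spanning cut with separator $T^{-\top}\mu$. Its cone contains $Tu/u_0$, which lies on the line $e_0+\R q$.
\end{IEEEproof}

Apply the lemma with $k=\lfloor(n-1)/(m-1)\rfloor$, and put $L=k^{m-1}$. Each of the $L$ cones meets the line in an open interval. Given two of the cuts, possibly equal, choose distinct points of their intervals. Label the cuts $s^1,s^2$ and the points $v^1,v^2$ so that $v^1-v^2=\tau q$ with $\tau>0$. Then $v^1/\tau=q+v^2/\tau$, so $(s^1,s^2)$ is linked. Lemma~\ref{lem:link} gives $Z_0\ge L(L+1)/2$, which proves (a).

\subsection{Step 4: Place Many Narrow Cones around a Ray}

Fix $m\ge2$. We first find a ray that passes through many of the sets $q+\Sigma(q)$. We then add columns that create many cones close to this ray. For $g\in\R^m$ we write $g=(g^1,\hat g)\in\R\times\R^{m-1}$.

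\begin{lemma}\label{lem:shadow}
For large $k$ there are $g_1,\dots,g_k\in\R^m$, a number $L=\Omega(k^{\lfloor m/2\rfloor})$, points $\zeta_1,\dots,\zeta_L$ with $\zeta_j^1>0$, and distinct $m$-element index sets $E_1,\dots,E_L$ such that:
\begin{enumerate}[label=(\alph*)]
\item $g_i^\top\zeta_j\le1$, with equality exactly when $i\in E_j$;
\item the vectors $g_i$, $i\in E_j$, are linearly independent;
\item some convex combination $\nu_j$ of these vectors, with positive weights, lies in $\mathrm{span}(e_1,e_2)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write the polytope of Fact~\ref{fact:az} as $\{\zeta:g_i^\top\zeta\le1,\ i=1,\dots,k\}$, in coordinates where the projection keeps the first two entries. Perturb the $g_i$ slightly and generically. The projected polygon moves only slightly in Hausdorff distance, so its number of vertices does not decrease. Now each vertex of the polytope has exactly $m$ tight constraints, and the vertices have distinct nonzero first coordinates.

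Each vertex of the polygon is thus the image of a single vertex $\zeta_j$. This vertex is the unique maximizer of some $\nu_j\in\mathrm{span}(e_1,e_2)$. So $\nu_j$ is a positive combination of the $m$ tight vectors $g_i$, and we scale it to make the weights sum to $1$. After reflecting the first coordinate if necessary, at least half of these vertices have $\zeta_j^1>0$. We keep those.
\end{IEEEproof}

\begin{lemma}\label{lem:ray}
With $L$ as above, there are $A'\in\R^{m\times k}$, distinct simple vertices $q_1,\dots,q_L$ of $K(A')$, a vector $v$ and numbers $\tau_j>0$ such that
\begin{equation}\label{eq:ray}
\tau_jv\in q_j+\Sigma(q_j)\qquad(j=1,\dots,L).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For small $\eta>0$ put
\[
\tilde a_i=(1+\eta g_i^1,\ \hat g_i),\qquad\tilde q_j=\frac{(\zeta_j^1,\ \eta\hat\zeta_j)}{\zeta_j^1+\eta},\qquad\text{so that}\qquad\tilde a_i^\top\tilde q_j=\frac{\zeta_j^1+\eta\,g_i^\top\zeta_j}{\zeta_j^1+\eta}.
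\]
This inner product lies in $(0,1]$, and equals $1$ exactly when $i\in E_j$. The vectors $\tilde a_i$, $i\in E_j$, are affinely independent and lie on a hyperplane missing the origin. So they are linearly independent, and $\tilde q_j$ is a simple vertex of $K(\tilde A)$. By Lemma~\ref{lem:shadow}(c), its open cone $\Sigma(\tilde q_j)$ contains
\[
\tilde\nu_j=(1+\eta[\nu_j]_1)e_1+[\nu_j]_2e_2 .
\]

Fix $R>\max_j|[\nu_j]_2|$, and put $\tilde v=e_1-Re_2$ and $h=e_1-(R+1)e_2$. Write $\tilde\nu_j=\alpha_j\tilde v-\beta_jh$. As $\eta\to0$,
\[
\beta_j\to R+[\nu_j]_2,\qquad\alpha_j\to R+[\nu_j]_2+1,\qquad h^\top\tilde q_j\to1 .
\]
Fix $\eta$ so that all these numbers are positive. With $\tau_j=\alpha_jh^\top\tilde q_j/\beta_j$,
\[
\tau_j\tilde v-hh^\top\tilde q_j=(h^\top\tilde q_j/\beta_j)\,\tilde\nu_j\in\Sigma(\tilde q_j).
\]
The cones are open. So for small $\kappa>0$, the invertible matrix $S=(hh^\top+\kappa I)^{1/2}$ satisfies $\tau_j\tilde v-S^2\tilde q_j\in\Sigma(\tilde q_j)$ for all $j$. Take $A'=S^{-1}\tilde A$, $q_j=S\tilde q_j$ and $v=S^{-1}\tilde v$.
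\end{IEEEproof}

Use Lemma~\ref{lem:ray} with $k=\lfloor n/2\rfloor$. The matrix $A'$ has rank $m$, so $K(A')$ is a polytope. Since \eqref{eq:ray} is an open condition on $v$, we may assume that $v$ has a unique maximizer $p$ on $K(A')$. Rescale $v$ and the $\tau_j$ so that $v^\top p=1$. Call $q_j$ \emph{good} if $q_j\ne\pm p$. At least $L-2$ vertices are good, and they satisfy $|v^\top q_j|<1$.

Let $U$ be an invertible matrix whose first column is $v$ and whose other columns span $p^\perp$. Then $U^\top p=e_1$. For small $\delta>0$ we append new columns to $A'$, in one of two ways, to obtain $A$.

\medskip\noindent\emph{Construction for (b).}
Take the matrix of Lemma~\ref{lem:saw} with parameter $k'=\lfloor(k-1)/(m-1)\rfloor$. Reorder its rows so that its columns have the form $(1,\omega_i)$, and append the columns
\[
U(1+\delta,\ \delta\omega_i).
\]
At $p/(1+\delta)$, every new column is active with sign $+1$, and every old constraint is strict. The new columns are an invertible linear image of those in Lemma~\ref{lem:saw}. So the cuts of that lemma, extended by zeros, are $(k')^{m-1}=\Omega(n^{m-1})$ spanning cuts of $A$ at this vertex.

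\medskip\noindent\emph{Construction for (c).}
Append the columns $U(1+\delta+\delta^3g_i^1,\ \delta\hat g_i)$, and put
\[
p_j=\frac{U^{-\top}(\zeta_j^1,\ \delta^2\hat\zeta_j)}{(1+\delta)\zeta_j^1+\delta^3}=\frac p{1+\delta}+O(\delta^2).
\]
For small $\delta$, every old constraint is strict at $p_j$. The inner product of $p_j$ with the $i$th new column is
\[
\frac{(1+\delta)\zeta_j^1+\delta^3g_i^\top\zeta_j}{(1+\delta)\zeta_j^1+\delta^3}\in(0,1],
\]
and it equals $1$ exactly when $i\in E_j$. As in Lemma~\ref{lem:ray}, $p_j$ is a simple vertex. This gives $L$ spanning cuts $t(p_j)$.

\medskip
In both constructions the cuts are nonnegative and supported on the new columns, and their faces are vertices. All new columns equal $v+O(\delta)$. So for small $\delta$, each good $q_j$ is still a simple vertex of $K(A)$, with the same cone $\Sigma(q_j)$.

Let $s^1$ be one of the constructed cuts. The cone $\Sigma(s^1)$ contains a convex combination $v'$ of new columns, and $v'=v+O(\delta)$. By \eqref{eq:ray} and openness, $\tau_jv'\in q_j+\Sigma(q_j)$ for small $\delta$. Thus $(s^1,t(q_j))$ is linked for every constructed cut and every good vertex. By Lemma~\ref{lem:link}(b), the first construction has
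\[
Z_{\mathrm p}\ge(k')^{m-1}(L-2)=\Omega(n^{m-1+\lfloor m/2\rfloor}),
\]
which proves (b). The second has $Z_{\mathrm p}\ge L(L-2)=\Omega(n^{2\lfloor m/2\rfloor})$.

It remains to put the second matrix, padded to $n$ columns, in general position. All vertices used are simple, so they persist and move continuously under small perturbations of $A$. Each link is an equation $A_{E^1}x=q+A_{E^2}z$ with positive vectors $x,z$ and invertible $A_{E^2}$. Keeping $x$ fixed and solving for $z$ shows that the link also persists. Matrices in general position are dense, so (c) follows.

\subsection{Step 5: Treat Matrices of Full Column Rank}

Let $2\le n\le m$. For any positive definite $n\times n$ matrix $M$, choose $A$ with $A^\top A=M^{-1}$. Every sign vector is a spanning cut of $A$, so $Z_{\mathrm e}=3^{2n}$. Also $\Sigma(s)=\{Ax:\sign(x)=s\}$.

We claim that $(s^1,s^2)$ is linked if there is $g\in\R^n$ such that $h=Mg$ satisfies
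\begin{equation}\label{eq:gh}
\begin{cases}
|g_i|<1\ \text{ and }\ \sign(h_i)=s_i^1,&\text{if }s_i^2=0,\\
g_i=s_i^2\ \text{ and }\ s_i^2h_i<0,&\text{if }s_i^2\ne0 .
\end{cases}
\end{equation}
Indeed, $q=Ah$ has $A^\top q=g$, so $t(q)=s^2$. We can choose $z$ with $\sign(z)=s^2$ and $\sign(z+h)=s^1$, and then $A(z+h)=q+Az$ is a link.

We first solve \eqref{eq:gh} with a unit lower triangular matrix $T$ in place of $M$. Define $h=Tg$ by $h_1=g_1$, $h_2=g_2$, $\ell_2=8(g_1-g_2)$ and
\[
h_i=\ell_{i-1}+g_i,\qquad\ell_i=8(h_i+g_i)\qquad(3\le i\le n).
\]
Let $(s_i^1,s_i^2)=(1,0)$ for $i=1,2$, and let the other entries be arbitrary. We work backward from $\ell_n=0$. Given $|\ell_i|\le3$ with $i\ge3$, set
\[
(g_i,h_i)=\begin{cases}
(\ell_i/8-s_i^1/2,\ s_i^1/2),&\text{if }s_i^2=0,\\
(s_i^2,\ \ell_i/8-s_i^2),&\text{if }s_i^2\ne0,
\end{cases}
\qquad\ell_{i-1}=h_i-g_i .
\]
Then the recursion and \eqref{eq:gh} hold at $i$, and $|\ell_{i-1}|\le19/8<3$. Finish with $g_1=\frac12+\ell_2/16$ and $g_2=\frac12-\ell_2/16$, both in $(0,1)$. This solves \eqref{eq:gh} for $9^{n-2}$ pairs.

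Now put $M_{ij}=M_{ji}=\epsilon^iT_{ij}$ for $j\le i$, and $\Delta=\mathrm{diag}(\epsilon,\dots,\epsilon^n)$. As $\epsilon\to0$,
\[
\Delta^{-1/2}M\Delta^{-1/2}\to I,\qquad\Delta^{-1}M\to T .
\]
So $M$ is positive definite for small $\epsilon$. All principal submatrices of $T$ are invertible. For each pair, we can therefore change the entries $g_i$ with $s_i^2=0$ by $o(1)$ so that $[\Delta^{-1}Mg]_i$ equals the value $h_i$ chosen above at those indices. The remaining inequalities in \eqref{eq:gh} are strict and persist. Since $Mg$ and $\Delta^{-1}Mg$ have the same signs, all $9^{n-2}$ pairs are linked for small $\epsilon$. Lemma~\ref{lem:link}(a) now gives (d).

\section{Conclusion}\label{sec:concl}

We have shown the following for the min-norm solution map of the GMC model under \eqref{eq:S}:
\begin{enumerate}[label=(\alph*)]
\item its zones are indexed by pairs of spanning cuts and are given by \eqref{eq:Za}--\eqref{eq:Zc};
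\item they coincide with the candidate zones of \cite{zy} exactly for simplicial matrices;
\item for the sGMC model, the worst-case numbers of pieces have the orders given in Thm.~\ref{thm:count}.
\end{enumerate}
We have not determined the leading constants in Thm.~\ref{thm:count}, or the largest number of zones that a single sGMC regularization path can visit.

\appendices

\section{Known Facts}\label{app:facts}

\begin{fact}[{\cite[Lemma~36.2]{rock70}}]\label{fact:saddle}
If $G$ has a saddle point, its set of saddle points is the product of the set of minimizers of $\sup_zG(\cdot,z)$ and the set of maximizers of $\inf_xG(x,\cdot)$.
\end{fact}

\begin{fact}[Upper bound theorem \cite{mcm70}]\label{fact:ubt}
For fixed $m$, a polytope of dimension at most $m$ with at most $k$ facets has $O(k^{\lfloor m/2\rfloor})$ faces. Applied to $K(A)\cap\Col(A)$, this gives $f(A)=O(n^{\lfloor m/2\rfloor})$ for every matrix with $n$ columns and rank at most $m$.
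\end{fact}

\begin{fact}[\cite{az}]\label{fact:az}
For every $m\ge2$ there is $c_m>0$ such that, for all large $k$, some $m$-dimensional polytope with at most $k$ facets has a two-dimensional linear projection with at least $c_mk^{\lfloor m/2\rfloor}$ vertices.
\end{fact}

\section{Proof of Proposition \ref{prop:boundary}}\label{app:boundary}

We have $\Null(A)\subset\Null(B)$. Since \eqref{eq:S} fails, compactness gives $x_0$ with $\|Bx_0\|_2=\|Ax_0\|_2>0$. Replace $x_0$ by a solution of $Ax=Ax_0$ with least $\ell_1$-norm; this does not change $Bx_0$. Then $A^\top p\in\partial\|x_0\|_1$ for some $p$. Also $(A^\top A-B^\top B)x_0=0$, because this matrix is positive semidefinite.

The function $G$ is still convex-concave, so \eqref{eq:saddle} still characterizes its saddle points. At $y=\lambda p$ and $r=0$, the pair $(\tau x_0,0)$ satisfies \eqref{eq:saddle} for all small $\tau\ge0$. Fix such a $\tau>0$. Both $0$ and $\tau x_0$ then minimize \eqref{eq:GMC}.

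If $x$ and $x'$ are minimizers for $y$ and $y'$, adding the two optimality inequalities gives $(y'-y)^\top A(x'-x)\ge0$. So for every $\epsilon>0$, a minimizer $x'$ satisfies
\[
(Ax_0)^\top Ax'\ge\tau\|Ax_0\|_2^2\quad\text{if }y'=y+\epsilon Ax_0,\qquad(Ax_0)^\top Ax'\le0\quad\text{if }y'=y-\epsilon Ax_0 .
\]
Hence no selection of minimizers is continuous at $y$.

\end{document}
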